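# On the optimal rates of the extrapolated Cayley transform and of classical extrapolation over convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathscr H\subset\mathbb C\setminus\{0\}$ be a compact convex set, not a point, known to contain the spectrum of $A$. With one parameter, the optimal convergence factor over $\mathscr H$ of the classical extrapolation $I-\omega A$ determines that of the extrapolated Cayley transform $(I+\omega A)^{-1}(I-\omega A)$. We ask what remains of this link when the parameter may change at every step. Given the optimal asymptotic rate $R_E$ of the first scheme, we find the exact range of the optimal asymptotic rate $R_C$ of the second. The minimum is attained only by segments whose perpendicular bisector passes through the origin, and the maximum only by segments on a ray from the origin. In particular, $R_C\ge(\pi-o(1))R_E$ as $R_E\to0$, uniformly in $\mathscr H$, and $\pi$ is best possible. We also prove a Brunn–Minkowski type inequality for planar condensers with two disjoint convex plates. It carries the sharp lower bound over to ADI methods for commutative splittings with convex spectral enclosures.

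*AMS classification:* Primary 65F10; Secondary 30C85, 41A20

*Keywords:* Cayley transform; Extrapolation; Convex hull; Asymptotic rate of convergence; Conformal modulus; ADI method

## 1. Introduction and preliminaries

We compare two iteration matrices that depend on a complex parameter.

**Definition 1.1.** For $A\in\mathbb C^{n,n}$ and $\omega\in\mathbb C$, the *classical extrapolation* of $A$ is $I-\omega A$. If $-1\notin\sigma(\omega A)$, its *extrapolated Cayley transform* is $(I+\omega A)^{-1}(I-\omega A)$.

The parameters are to be chosen from the knowledge of a set $\mathscr H\supset\sigma(A)$, typically the convex hull of the spectrum.

**Main Assumption:** $\mathscr H$ is compact and convex, has more than one point, and does not contain $0$.

**Definition 1.2.** The optimal $k$-step factors of $\mathscr H$ are

$$
\lambda_k=\inf_{\omega_1,\dots,\omega_k}\max_{a\in\mathscr H}\prod_{j=1}^k|1-\omega_ja|,\qquad
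\rho_k=\inf_{\omega_1,\dots,\omega_k}\max_{a\in\mathscr H}\prod_{j=1}^k\left|\frac{1-\omega_ja}{1+\omega_ja}\right|, \tag{1.1}
$$

where $-1\notin\omega_j\mathscr H$ in the second infimum. Both sequences are submultiplicative, and the *optimal asymptotic rates* are

$$
R_E(\mathscr H)=-\lim_{k\to\infty}\frac{\log\lambda_k}{k},\qquad R_C(\mathscr H)=-\lim_{k\to\infty}\frac{\log\rho_k}{k}. \tag{1.2}
$$

Hadjidimos and Tzoumas [7] showed that for $k=1$ both problems are solved by the same *capturing circle* of $\mathscr H$, the one constructed in [6]. Their formulas give

$$
\rho_1=\frac{\lambda_1}{1+\sqrt{1-\lambda_1^2}}, \tag{1.3}
$$

whatever the shape of $\mathscr H$. So a slow stationary rate $\varepsilon$ always becomes about $\sqrt{2\varepsilon}$. This suggests the following question.

**Problem I:** Given $g>0$, determine all values of $R_C(\mathscr H)$ for sets that satisfy the Main Assumption and have $R_E(\mathscr H)=g$, and find the extremal sets.

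**Definition 1.3.** For $g>0$ let

$$
S_g=\left[1-\frac{i}{\sinh g},\,1+\frac{i}{\sinh g}\right],\qquad I_g=\left[\tanh^2\frac g2,\,1\right],
$$

and put $\Phi_\perp(g)=R_C(S_g)$ and $\Phi_\parallel(g)=R_C(I_g)$.

Both segments have $R_E=g$. We shall prove that the range sought in Problem I is $[\Phi_\perp(g),\Phi_\parallel(g)]$. As $g\to0$, its endpoints behave like $\pi g$ and $\pi^2/(4\log(4/g))$. Thus, for slowly convergent problems, the guaranteed square root in (1.3) is replaced by a guaranteed factor that tends to $\pi$.

Each rate by itself is well understood: $R_E$ is a value of a Green function [3], and $R_C$ is given by the capacity of a condenser [5]. Optimal or nearly optimal rational parameters are known for real intervals [18], for disks [16] and for some other special regions [4]. For general convex sets, Rubin, Townsend and Wilber [14] bound Zolotarev numbers in terms of the condenser capacity. Batakci and Wilber [1] compare ADI with its one-sided polynomial variant on pairs of real intervals. We know of no earlier sharp comparison of the two rates that is valid for all convex sets.

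Problem I is solved in Section 2, except for uniqueness. Section 3 makes the gain explicit, and Section 4 identifies the extremal sets. In Section 5 we extend the lower bound to commutative ADI methods. Section 6 contains some remarks, and $\Phi_\perp$ is computed in an appendix.

## 2. The solution to Problem I

Let $\mathbb E=\{|w|>1\}\cup\{\infty\}$. Let $f$ map $\mathbb E$ conformally onto $\widehat{\mathbb C}\setminus\mathscr H$, with $f(\infty)=\infty$. After a rotation of $\mathbb E$,

$$
f(w_0)=0,\qquad w_0=e^{g}>1,\qquad p:=e^{-g}. \tag{2.1}
$$

Here $g$ is the value at $0$ of the Green function with pole at $\infty$. For a segment $[z_1,z_2]$, the Joukowski map gives

$$
\cosh g=\frac{|z_1|+|z_2|}{|z_2-z_1|}, \tag{2.2}
$$

in agreement with the notation $S_g$, $I_g$.

A *ring* conformally equivalent to $\{1<|w|<e^m\}$ has *modulus* $m$. For disjoint compact convex sets $E,F$, neither a point, let $m(E,F)$ be the modulus of $\widehat{\mathbb C}\setminus(E\cup F)$. Their Zolotarev numbers are

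$$
Z_k(E,F)=\inf_r\frac{\max_E|r|}{\min_F|r|},
$$

where $r$ runs over the rational functions of degree at most $k$.

**Problem II:** Under the Main Assumption, determine the range of $\frac12m(\mathscr H,-\mathscr H)$ when $g$ in (2.1) is prescribed.

We use four classical results. The last two are due to Grötzsch; see [8,17].

- **(K1)** $\lambda_k\ge e^{-kg}$ for all $k$, and $R_E(\mathscr H)=g$ (Bernstein and Walsh; see [3]).
- **(K2)** $Z_k(E,F)^{1/k}\to e^{-m(E,F)}$ (Gonchar [5]).
- **(K3)** If two disjoint rings lie in a round annulus and each separates its boundary circles, the sum of their moduli is at most its modulus. Equality holds only if they are the two parts into which a concentric circle cuts it.
- **(K4)** A ring in the unit disk $\mathbb D$ that separates $0$ and $p\in(0,1)$ from $\partial\mathbb D$ has modulus at most $\mu(p)$, the modulus of $\mathbb D\setminus[0,p]$. Equality holds only for this slit disk. The function $\mu$ is strictly decreasing.

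**Theorem 2.1.** *We have $R_C(\mathscr H)=\frac12m(\mathscr H,-\mathscr H)$. Hence Problems I and II have the same solution.*

**Proof.** Write $Z_k=Z_k(\mathscr H,-\mathscr H)$. A product $r$ of $k$ Cayley factors satisfies $r(-z)=1/r(z)$, so $Z_k\le\rho_k^2$.

Conversely, let $r=r_1/r_2$, where $r_1,r_2$ are polynomials of degree at most $k$, $r_2\ne0$ on $\mathscr H$ and $r_1\neq0$ on $-\mathscr H$. After an arbitrarily small perturbation, $s(z)=r_1(z)r_2(-z)$ does not vanish at $0$. Then $r(z)/r(-z)=s(z)/s(-z)$ is a product of $2k$ admissible Cayley factors. Hence $\rho_{2k}\le Z_k$. Now apply (K2) and (K1). □

For $0<r<1$ put

$$
\mathscr D_r=\{z:|1-z|\le r|1+z|\}.
$$

This is a closed disk in the open right half-plane, invariant under $z\mapsto1/z$. Its boundary is the circle that [7] associates with the parameter $\omega=1$ and the factor $r$.

Convexity enters through the next lemma. It is the exterior form of a two-point inequality of Sheil-Small [15] and belongs to the known theory of convex meromorphic functions (cf. [9,10]). We include the proof.

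**Lemma 2.1.** *For $w,u\in\mathbb E$,*

$$
P(w,u):=\frac{2wf'(w)}{f(w)-f(u)}-\frac{w+u}{w-u}\quad\text{satisfies}\quad\left|\frac{1-P}{1+P}\right|\le\frac1{|wu|}. \tag{2.3}
$$

**Proof.** The function $G=(f(w)-f(u))/(w-u)$ is holomorphic and zero-free on $\mathbb E\times\mathbb E$, and it is constant when $w=\infty$ or $u=\infty$. So $P=1+2wG_w/G$ is holomorphic, and equals $1$ when $w=\infty$ or $u=\infty$.

The curves $f(\{|w|=r\})$, $r>1$, are convex [13, Chapter 2]. Therefore, for $w=re^{i\theta}\neq u$ and $|u|=r$,

$$
\operatorname{Re}P(w,u)=2\,\frac{\partial}{\partial\theta}\arg\big(f(w)-f(u)\big)\ge0 .
$$

Apply the minimum principle in each variable and let $r\to1$. This gives $\operatorname{Re}P\ge0$ on $\mathbb E\times\mathbb E$. Schwarz's lemma in each of the variables $1/w$ and $1/u$ now yields (2.3). □

We compare $f$ with the corresponding map for $S=S_g$, which is

$$
f_S(w)=1-\frac{w-1/w}{2\sinh g}=-\frac{(w-w_0)(w+p)}{2w\sinh g}.
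$$

The comparison is made in the variable

$$
\zeta=\frac{w-p}{w+p}.
$$

It maps $\{|w|\ge r\}$ onto $\mathscr D_{p/r}$, and $\mathbb E$ onto the interior of $\mathscr D_p$. Since $f/f_S$ is holomorphic and zero-free on $\mathbb E$, there is a function $\Lambda$, holomorphic inside $\mathscr D_p$, such that

$$
f(w)=f_S(w)\,e^{\Lambda(\zeta)}. \tag{2.4}
$$

**Lemma 2.2.** *For all $\zeta_1,\zeta_2$ inside $\mathscr D_p$,*

$$
\operatorname{Re}\Big[\big(\Lambda(\zeta_1)-\Lambda(\zeta_2)\big)\overline{(\zeta_1-\zeta_2)}\Big]\ge0. \tag{2.5}
$$

**Proof.** The factorization of $f_S$ gives

$$
\frac{2wf_S'(w)}{f_S(w)}-\frac{w+w_0}{w-w_0}=\zeta .
$$

Logarithmic differentiation of (2.4) therefore shows that

$$
\Lambda'(\zeta)=\frac{P(w,w_0)-\zeta}{2w\,\zeta'(w)} .
$$

For finite $w$, the point $\zeta$ lies on the boundary of $\mathscr D_{p/|w|}$, and $w\zeta'(w)$ is an inner normal there. By Lemma 2.1, $P(w,w_0)$ belongs to the same disk. Hence $\operatorname{Re}\Lambda'\ge0$. Integration along $[\zeta_2,\zeta_1]$, as in the Noshiro–Warschawski criterion, gives (2.5). □

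From now on we regard $\zeta$ as a function of $z=f_S(w)\in\widehat{\mathbb C}\setminus S$. With $\tau=\tanh g$, elimination of $w$ gives

$$
\tau z\,(1-\zeta^2)=2(\tau-\zeta),\qquad \zeta(0)=\tau,\quad\zeta(\infty)=1. \tag{2.6}
$$

**Lemma 2.3.** *For real $y\ne0$ write $\zeta(iy)=X+iY$. Then $yY<0$, and $X$ is a strictly increasing function of $|y|$.*

**Proof.** The real and imaginary parts of (2.6) are

$$
\tau yXY=\tau-X,\qquad \tau y\,(1-X^2+Y^2)=-2Y .
$$

If $Y=0$, they force $X=\tau$ and $\tau^2=1$, which is false. Eliminating $y$, we get

$$
Y^2(X+\tau)=(X-\tau)(1-X^2).
$$

Since $X>0$, it follows that $\tau<X<1$, and the first equation gives $yY<0$. Moreover,

$$
\tau^2y^2=\frac{(X-\tau)^2}{X^2Y^2}=\frac{1-\tau^2/X^2}{1-X^2},
$$

and the last expression is strictly increasing on $(\tau,1)$. □

Let $\Pi$ be the open right half-plane, and set

$$
T=f\circ f_S^{-1},\qquad W=\mathscr H\cup T(\Pi\setminus S). \tag{2.7}
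$$

Then $T(z)=ze^{\Lambda(\zeta(z))}$. The set $W$ is one of the two Jordan domains bounded by $T(i\mathbb R\cup\{\infty\})$, a curve through $0$ and $\infty$. The central step is that $W$ retains one property of a half-plane.

**Theorem 2.2.** *The domains $W$ and $-W$ are disjoint.*

**Proof.** The domain $W$ is simply connected and omits $0$ and $\infty$. Choose on it the branch of the logarithm for which

$$
\log T(z)=\operatorname{Log}z+\Lambda(\zeta(z)),\qquad z\in\Pi\setminus S.
$$

This branch extends continuously to $\overline W\setminus\{0,\infty\}$. Let $\Sigma$ be the image of the latter set. It meets each vertical line in a compact set, and it is the union of the open set $\log W$ and the curves

$$
\gamma_\pm(x)=x\pm\frac{i\pi}2+\Lambda\big(\zeta(\pm ie^x)\big),\qquad x\in\mathbb R .
$$

These curves are simple and disjoint because $T$ is injective. As $\gamma_\pm(x)-x$ is bounded, each curve divides the plane into an upper and a lower part. Also, $\gamma_\pm(x)-x\to\Lambda(1)\pm i\pi/2$ as $x\to+\infty$. So $\gamma_-$ lies below $\gamma_+$, and $\gamma_+$ lies above $\gamma_-$. Every upward vertical ray from $\gamma_-$ thus meets $\gamma_+$, and every downward one from $\gamma_+$ meets $\gamma_-$. Consequently, on each vertical line the highest point of $\Sigma$ belongs to $\gamma_+$ and the lowest to $\gamma_-$.

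Suppose that $W$ contains two opposite points. Their logarithms are interior points of $\Sigma$ on one vertical line, at distance at least $\pi$. Passing to the highest and lowest points on this line, we find $x_+$ and $x_-$ with

$$
\gamma_+(x_+)-\gamma_-(x_-)=it,\qquad t>\pi .
$$

With $\zeta_\pm=\zeta(\pm ie^{x_\pm})=X_\pm+iY_\pm$, this reads

$$
\Lambda(\zeta_+)-\Lambda(\zeta_-)=-(x_+-x_-)+i(t-\pi).
$$

Lemma 2.2 gives

$$
0\le-(x_+-x_-)(X_+-X_-)+(t-\pi)(Y_+-Y_-).
$$

By Lemma 2.3 the first term is nonpositive. The second is negative, since $Y_+<0<Y_-$. This is a contradiction. □

One more normalization is needed. With $V=R_C(\mathscr H)$, let $\varphi_{\mathscr H}$ map $\widehat{\mathbb C}\setminus(\mathscr H\cup-\mathscr H)$ conformally onto $\{e^{-V}<|w|<e^V\}$, the inner circle corresponding to $\mathscr H$. The involution $z\mapsto-z$ becomes an automorphism that exchanges the boundary circles, hence a map $w\mapsto e^{i\alpha}/w$. Its fixed points are the images of $0$ and $\infty$. So, after a rotation,

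$$
\varphi_{\mathscr H}(\infty)=1,\qquad\varphi_{\mathscr H}(0)=-1,\qquad\varphi_{\mathscr H}(-z)=1/\varphi_{\mathscr H}(z). \tag{2.8}
$$

By symmetry in the imaginary axis, $\varphi_S$ maps $\Pi\setminus S$ onto the inner half of its annulus. Thus $\Pi\setminus S$ has modulus $\Phi_\perp(g)$.

For $I_g$, the mapping of a rectangle by Jacobi's function $\operatorname{sn}$ gives the classical formula

$$
\Phi_\parallel(g)=\pi\,\frac{K(\delta)}{K(\sqrt{1-\delta^2})},\qquad\delta=\tanh^2\frac g2, \tag{2.9}
$$

where $K(\delta)$ is the complete elliptic integral of the first kind with modulus $\delta$. In particular, $\Phi_\parallel$ is an increasing bijection of $(0,\infty)$.

**Theorem 2.3.** *Under the Main Assumption, if $R_E(\mathscr H)=g$, then*

$$
\Phi_\perp(g)\le R_C(\mathscr H)\le\Phi_\parallel(g). \tag{2.10}
$$

*Every value in this interval is attained by a segment with $R_E=g$.*

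**Proof.** *Lower bound.* The ring $W\setminus\mathscr H=T(\Pi\setminus S)$ and its negative both have modulus $\Phi_\perp(g)$. By Theorem 2.2 they are disjoint, they avoid $\mathscr H\cup-\mathscr H$, and each separates $\mathscr H$ from $-\mathscr H$. So (K3) gives $m(\mathscr H,-\mathscr H)\ge2\Phi_\perp(g)$.

*Upper bound.* This is a direct application of (K4). Choose $h$ with $\Phi_\parallel(h)=R_C(\mathscr H)$. Let $f_I$ be the map (2.1) for $I_h$, and put $U=\varphi_{\mathscr H}^{-1}\circ\varphi_{I_h}$. By (2.8), $U$ is odd and fixes $0$ and $\infty$. The function $z\mapsto1/f_I^{-1}(z)$ maps the ring

$$
\mathscr G=\widehat{\mathbb C}\setminus\big(I_h\cup[-\infty,0]\big)
$$

onto $\mathbb D\setminus[0,e^{-h}]$. Hence $U(\mathscr G)$ has modulus $\mu(e^{-h})$, and it separates $0$ and $\infty$ from $\mathscr H$. Transfer it to $\mathbb D$ by $z\mapsto1/f^{-1}(z)$. Then (K4) gives $\mu(e^{-h})\le\mu(e^{-g})$. So $h\le g$ and $R_C(\mathscr H)\le\Phi_\parallel(g)$.

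*Intermediate values.* By (2.2), the segments $[-1,1]+\cosh(g+i\theta)$, $0\le\theta\le\pi/2$, all have $R_E=g$. The first is a multiple of $I_g$ and the last a multiple of $S_g$. The rings belonging to nearby values of $\theta$ are related by quasiconformal maps with dilatation close to $1$, so $R_C$ is continuous in $\theta$. □

## 3. The size of the gain

A single, explicit Cayley parameter already matches the best sequence of classical ones. The inclusion behind this fact is, after a change of variable, an inequality of Miller [10] for convex meromorphic functions. We derive it from Lemma 2.1.

**Theorem 3.1.** *Under the Main Assumption, the parameter $\widehat\omega=-1/(w_0f'(w_0))$ satisfies $\widehat\omega\mathscr H\subset\mathscr D_p$. Hence*

$$
\rho_k\le\rho_1^k\le e^{-kg}\le\lambda_k,\qquad k=1,2,\dots \tag{3.1}
$$

*Moreover, $\rho_1=e^{-g}$ if and only if $\mathscr H$ is a segment.*

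**Proof.** The map $f$ extends continuously to the unit circle and takes it onto $\partial\mathscr H$. So (2.3) persists for $|u|=1$, and

$$
\frac1{\widehat\omega f(u)}=\frac12\left(P(w_0,u)+\frac{1+pu}{1-pu}\right).
$$

Both terms in the parentheses lie in $\mathscr D_p$. This disk is convex and invariant under inversion, so it contains $\widehat\omega\,\partial\mathscr H$, and therefore $\widehat\omega\mathscr H$. Together with (K1), this proves (3.1).

If $\rho_1=p$, some $\widehat\omega f(u)$ with $|u|=1$ lies on $\partial\mathscr D_p$, and the two terms must coincide. The equality case of Schwarz's lemma then gives $P(w,u)=(w+u)/(w-u)$ for all $w$. Integrating, we get $f(w)=f(u)+c(w-u)^2/w$, so $\mathscr H$ is a segment.

Conversely, for a segment $[z_1,z_2]$, formula (3.1) of [7] gives $\lambda_1=|z_2-z_1|/(|z_1|+|z_2|)=1/\cosh g$. Then (1.3) yields $\rho_1=e^{-g}$. □

Thus one parameter guarantees $R_C\ge R_E$. The next statement measures what is guaranteed when the parameter varies. Note that $1/R_E$ and $1/R_C$ are the asymptotic numbers of steps per reduction of the error by a factor $e$.

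**Theorem 3.2.** *Under the Main Assumption, if $R_E\le1$, then*

$$
\frac1{R_C}\le\frac1{\pi R_E}+\frac1{\pi^2}\log\frac{2e\pi^2}{R_E}. \tag{3.2}
$$

*On the other hand, $R_C(S_g)\le\pi\sinh g$ for every $g>0$. Consequently,*

$$
\lim_{g\to0}\ \min_{R_E(\mathscr H)=g}\frac{R_C(\mathscr H)}{R_E(\mathscr H)}=\pi .
$$

**Proof.** Combine Theorem 2.3 with Theorem A.1. □

The following rounded values illustrate (2.10). For a disk, $R_C=\operatorname{arccosh}e^g$.

| $R_E=g$ | $\Phi_\perp(g)$ | disk | $\Phi_\parallel(g)$ |
|---|---|---|---|
| 1 | 1.62 | 1.66 | 1.69 |
| 0.1 | 0.269 | 0.455 | 0.669 |
| 0.01 | 0.0307 | 0.142 | 0.412 |

## 4. Uniqueness of the extremal sets

Both rates are unchanged when $\mathscr H$ is multiplied by a nonzero complex number. We show that this is the only freedom in the extremal cases.

**Lemma 4.1.** *Let $J$ and $\mathscr H$ satisfy the Main Assumption. Let $T$ map $\widehat{\mathbb C}\setminus J$ conformally onto $\widehat{\mathbb C}\setminus\mathscr H$, with $T(\infty)=\infty$. If $T$ is odd outside $J\cup-J$, then $\mathscr H=cJ$ for some $c\ne0$.*

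**Proof.** Since $J\cap-J=\emptyset$, the function $-T(-z)$ continues $T$ holomorphically across $J$. The continuation is entire and odd, with a simple pole at $\infty$. So it equals $cz$. □

**Theorem 4.1.** *Equality holds on the left of (2.10) if and only if $\mathscr H=cS_g$, and on the right if and only if $\mathscr H=cI_g$, for some $c\ne0$.*

**Proof.** Only necessity requires proof.

Let $V=R_C(\mathscr H)=\Phi_\perp(g)$. By the equality case of (K3), $\varphi_{\mathscr H}$ maps $W\setminus\mathscr H$ onto $\{e^{-V}<|w|<1\}$. With $T$ as in (2.7), the map $\varphi_{\mathscr H}\circ T\circ\varphi_S^{-1}$ is an automorphism of this annulus that preserves each boundary circle. It is therefore a rotation, and it fixes $1$ because $T(\infty)=\infty$. Thus $T=\varphi_{\mathscr H}^{-1}\circ\varphi_S$ on $\Pi\setminus S$ and, by the identity theorem, everywhere outside $S\cup-S$. By (2.8), $T$ is odd, and Lemma 4.1 applies.

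Now let $R_C(\mathscr H)=\Phi_\parallel(g)$, so that $h=g$ in the proof of Theorem 2.3. By the equality case of (K4), $U$ induces an automorphism of $\mathbb D\setminus[0,p]$. It preserves each boundary component and fixes the tip $0$ of the slit. On a round annulus it becomes a rotation with a fixed boundary point, so it is the identity. Hence $f\circ f_I^{-1}$ agrees with the odd map $U$, and Lemma 4.1 applies again. □

## 5. Linear systems with a commutative splitting

### 5.1. Introduction

Consider $Ax=b$, where

$$
A=B+C,\qquad BC=CB,\qquad\sigma(B)\subset\mathscr H_1,\quad\sigma(C)\subset\mathscr H_2. \tag{5.1}
$$

We assume that $\mathscr H_1$ and $\mathscr H_2$ are compact convex sets, neither a point, and that $0\notin\mathscr H:=\mathscr H_1+\mathscr H_2$. Then $\sigma(A)\subset\mathscr H$. The ADI method with complex parameters is

$$
\begin{aligned}
(\alpha_jI+B)\,x^{(j-1/2)}&=(\alpha_jI-C)\,x^{(j-1)}+b,\\
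(\beta_jI+C)\,x^{(j)}&=(\beta_jI-B)\,x^{(j-1/2)}+b .
\end{aligned} \tag{5.2}
$$

Since $B$ and $C$ can be triangularized simultaneously, the eigenvalues of the $k$-step error matrix have the form

$$
\frac{r(z_1)}{r(-z_2)},\qquad r(z)=\prod_{j=1}^k\frac{\beta_j-z}{\alpha_j+z},\qquad z_1\in\mathscr H_1,\ z_2\in\mathscr H_2 .
$$

The optimal worst-case factor over the class (5.1) is therefore $Z_k(\mathscr H_1,-\mathscr H_2)$. By (K2), the optimal asymptotic rate *per half-step* is

$$
R_{ADI}(\mathscr H_1,\mathscr H_2)=\tfrac12\,m(\mathscr H_1,-\mathscr H_2). \tag{5.3}
$$

For the trivial splitting $B=C=A/2$, each half-step applies an extrapolated Cayley transform of $A$. We show that, for given $\mathscr H$, no other pair $\mathscr H_1,\mathscr H_2$ has a smaller rate.

### 5.2. Minkowski combinations of two convex plates

Brunn–Minkowski inequalities for the capacity of a single set are due to Pommerenke [12] and Borell [2]. The idea of adding conformal maps comes from [12]. For two plates the maps are defined on different annuli and have their poles at different places, so we use the idea infinitesimally.

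**Theorem 5.1.** *Let $E_0,E_1,F_0,F_1\subset\mathbb C$ be compact convex sets, none a point, and put*

$$
E_t=(1-t)E_0+tE_1,\qquad F_t=(1-t)F_0+tF_1.
$$

*If $E_t\cap F_t=\emptyset$ for all $t\in[0,1]$, then*

$$
m(E_t,F_t)\le\max\{m(E_0,F_0),\,m(E_1,F_1)\},\qquad 0\le t\le1. \tag{5.4}
$$

**Proof.** Assume first that the four sets have $C^\infty$ boundaries of positive curvature. Their combinations have support functions that are affine in $t$. So $\partial E_t$ and $\partial F_t$ are smooth families of curves of the same kind.

Let $\Psi_t$ map the cylinder

$$
\{-m_1(t)<\operatorname{Re}\xi<m_2(t)\}/2\pi i\mathbb Z
$$

conformally onto $\widehat{\mathbb C}\setminus(E_t\cup F_t)$, with the left boundary corresponding to $E_t$ and with $\Psi_t(0)=\infty$. These conditions determine $\Psi_t$, $m_1$ and $m_2$, and $m:=m_1+m_2=m(E_t,F_t)$.

By Schauder theory, the harmonic measure of $\partial F_t$ in the ring is smooth in $(t,z)$ up to the boundary. By Hopf's lemma, its gradient does not vanish on the boundary. Hence $m_1$ and $m_2$ are smooth, and $\Psi_t(\xi)$ is smooth in $(t,\xi)$ up to the boundary, away from its pole. Dots will denote derivatives in $t$, and primes derivatives in $\xi$.

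Fix $\theta$ and put $a(t)=\Psi_t(-m_1(t)+i\theta)\in\partial E_t$. By convexity,

$$
\tfrac12\big(a(t+\varepsilon)+a(t-\varepsilon)\big)\in E_t.
$$

The vector $\Psi'$ is an outer normal to $E_t$ at $a(t)$. So $\operatorname{Re}(\ddot a/\Psi')\le0$, that is,

$$
\operatorname{Re}\left(\frac{\ddot\Psi}{\Psi'}-2\dot m_1\frac{\dot\Psi'}{\Psi'}+\dot m_1^2\frac{\Psi''}{\Psi'}\right)-\ddot m_1\le0\qquad(\operatorname{Re}\xi=-m_1). \tag{5.5}
$$

On the other boundary, $\Psi'$ is an inner normal to $F_t$, and the same argument gives

$$
\operatorname{Re}\left(\frac{\ddot\Psi}{\Psi'}+2\dot m_2\frac{\dot\Psi'}{\Psi'}+\dot m_2^2\frac{\Psi''}{\Psi'}\right)+\ddot m_2\ge0\qquad(\operatorname{Re}\xi=m_2). \tag{5.6}
$$

We now average over $\theta$. Since the pole stays at $\xi=0$, the function $\ddot\Psi$ has at most a simple pole there, and $\dot\Psi'$ at most a double one. The function $\Psi'$ has a double pole and no zeros. Thus $\ddot\Psi/\Psi'$ and $\dot\Psi'/\Psi'$ are holomorphic on the whole cylinder, and each has the same mean on both boundary circles. Let $M(t)$ and $N(t)$ be the real parts of these two means.

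Next, $\operatorname{Re}(\Psi''/\Psi')=\partial_\theta\arg\Psi'$. As $\theta$ increases, $\partial E_t$ is traversed counterclockwise and $\partial F_t$ clockwise. So this function has mean $1$ on the left circle and $-1$ on the right one. Inequalities (5.5) and (5.6) become

$$
M-2N\dot m_1+\dot m_1^2-\ddot m_1\le0\le M+2N\dot m_2-\dot m_2^2+\ddot m_2 .
$$

Subtraction gives

$$
\ddot m+2N\dot m\ge\dot m_1^2+\dot m_2^2\ge0 .
$$

Therefore $\dot m\exp(2\int N\,dt)$ is nondecreasing. So $\dot m$ cannot pass from a positive to a negative value, and $m$ attains its maximum at an endpoint.

In the general case, approximate the four sets from outside, in the Hausdorff metric, by smooth sets of positive curvature. By compactness, their combinations are eventually disjoint for all $t$. The approximating moduli at $t=0$ and $t=1$ do not exceed the original ones. For each fixed $t$ the approximating moduli tend to $m(E_t,F_t)$, because every compact subannulus of the limiting ring eventually lies in the approximating rings. This proves (5.4). □

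**Theorem 5.2.** *Under the assumptions of Section 5.1,*

$$
R_{ADI}(\mathscr H_1,\mathscr H_2)\ge R_C(\mathscr H)\ge\Phi_\perp\big(R_E(\mathscr H)\big). \tag{5.7}
$$

*The first inequality is an equality for $\mathscr H_1=\mathscr H_2$, and both are equalities for $\mathscr H_1=\mathscr H_2=\frac12S_g$. In particular, (3.2) holds with $R_{ADI}$ in place of $R_C$, and the limiting factor $\pi$ remains best possible.*

**Proof.** In Theorem 5.1 take

$$
(E_0,F_0)=(\mathscr H_1,-\mathscr H_2),\qquad(E_1,F_1)=(\mathscr H_2,-\mathscr H_1).
$$

Then $E_t-F_t=\mathscr H\not\ni0$, so $E_t$ and $F_t$ are disjoint. The rings at $t=0$ and $t=1$ correspond under $z\mapsto-z$, and so have equal moduli. At $t=\frac12$ the plates are $\pm\frac12\mathscr H$. Hence

$$
m(\mathscr H,-\mathscr H)\le m(\mathscr H_1,-\mathscr H_2).
$$

The assertions follow from (5.3) and Theorems 2.1, 2.3 and 3.2. □

### 5.3. Special cases

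The Sylvester equation $A_1X+XA_2=D$ has the form (5.1), with $B=I\otimes A_1$ and $C=A_2^T\otimes I$. If $\mathscr H_1$ and $\mathscr H_2$ are the convex hulls of $\sigma(A_1)$ and $\sigma(A_2)$, then $\mathscr H$ is exactly the convex hull of the spectrum of the Sylvester operator. Under the assumptions of Section 5.1, one full ADI step is then asymptotically worth at least $2\pi-o(1)$ steps of the best polynomial method for $\mathscr H$, as $R_E(\mathscr H)\to0$.

If $A$ is normal, its Hermitian and skew-Hermitian parts commute. We may then take for $\mathscr H_1$ a real interval and for $\mathscr H_2$ an imaginary one, so that $\mathscr H$ is a rectangle. Theorem 5.2 applies whenever this rectangle is nondegenerate and omits $0$. This includes the indefinite rectangles of [7, Section 5.2].

## 6. Concluding remarks

(i) Convexity cannot be dropped from the lower bound. The arc $\{e^{i\theta}:|\theta|\le\alpha\}$, $\alpha<\pi/2$, has $R_E=-\log\sin(\alpha/2)>\frac12\log2$. As $\alpha\to\pi/2$, its distance from its negative tends to $0$, and so $R_C\to0$.

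(ii) The upper bound uses convexity only to ensure that $\mathscr H$ is a continuum with connected complement, disjoint from $-\mathscr H$.

(iii) The rates count steps and refer to the worst spectrum in the given enclosures. They do not account for the cost of a shifted solve, or for a method's ability to exploit individual eigenvalues.

(iv) Among convex sets with $R_E=g$, the segment $S_g$ maximizes both $\rho_1$ (Theorem 3.1) and $\lim\rho_k^{1/k}$ (Theorem 2.3). We do not know whether it maximizes $\rho_k$ for every $k$.

## Appendix A. The rate of the perpendicular segment

The pair $(S_g,-S_g)$ is the two-dimensional parallel-plate capacitor, whose capacity is classical (see, e.g., [11]). We derive the form and the bounds needed above.

**Theorem A.1.** *The number $V=\Phi_\perp(g)$ is the unique positive solution of*

$$
\frac1{\sinh g}=\max_\theta|y(\theta)|,\qquad y(\theta)=2\sum_{n=1}^\infty\frac{\sin n\theta}{\sinh nV}. \tag{A.1}
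$$

*It satisfies $g\le V\le\pi\sinh g$. If $g\le1$, then also*

$$
\frac1V\le\frac1{\pi g}+\frac1{\pi^2}\log\frac{2e\pi^2}{g}. \tag{A.2}
$$

**Proof.** Put $q=e^{-V}$. The map $\psi=\varphi_S^{-1}$ has a simple pole at $1$, so

$$
\psi(w)=c\,\frac{1+w}{1-w}+\sum_{n\in\mathbb Z}a_nw^n .
$$

On $|w|=1$ we have $\operatorname{Re}\psi=0$. Hence $c$ is real and $a_{-n}=-\overline{a_n}$. On $|w|=q$, across which $\psi$ extends by reflection, we have $\operatorname{Re}\psi=1$. Hence $c=1$ and $a_n=2q^{2n}/(1-q^{2n})$ for $n\ge1$. It follows that

$$
\operatorname{Im}\psi(qe^{i\theta})=\operatorname{Im}a_0+y(\theta).
$$

Since $y$ is odd, $\max|y|$ is half the length of $S_g$. This is (A.1).

Put $v(x)=\tanh(\pi x/(2V))$, and recall that

$$
\int_{-\infty}^\infty\frac{\sin\theta x}{\sinh Vx}\,dx=\frac\pi V\,v(\theta).
$$

Poisson summation gives

$$
\theta+Vy(\theta)=\pi\Big(v(\theta)+\sum_{j\ge1}\big[v(2\pi j+\theta)-v(2\pi j-\theta)\big]\Big).
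$$

For $0\le\theta\le\pi$, the expression in parentheses is the total increment of $v$ over nonoverlapping intervals of $[0,\infty)$. Therefore

$$
\pi v(\theta)-\theta\le Vy(\theta)\le\pi-\theta. \tag{A.3}
$$

In particular $|y|\le\pi/V$, so $V\le\pi\sinh g$. Theorem 3.1 gives $V\ge g$.

The rings belonging to different $g$ are related by vertical stretchings, so $\Phi_\perp$ is continuous. By the two bounds just proved, it takes every positive value. Any solution of (A.1) is thus $\Phi_\perp(g')$ for some $g'$, and (A.1) applied to $g'$ forces $g'=g$. This proves uniqueness.

Finally, let $g\le1$. Then $V<2\pi^2$, and $\theta=(V/\pi)\log(2\pi^2/V)$ lies in $(0,2\pi/e]\subset(0,\pi)$. For this $\theta$,

$$
v(\theta)\ge1-2e^{-\pi\theta/V}=1-V/\pi^2 .
$$

By (A.1) and (A.3),

$$
\frac1g\ge\frac1{\sinh g}\ge\frac\pi V-\frac1\pi\log\frac{2e\pi^2}V .
$$

Since $V\ge g$, this implies (A.2). □
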